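# Exact Well-Founded Rewritings for a Class of P2P Deductive Databases with Primary Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the max weak model semantics of Caroprese and Zumpano, the peers of a P2P system import maximal sets of facts that respect their constraints. Cautious reasoning is intractable, and the proposed remedy is to evaluate a normal logic program under the well-founded semantics. This paper determines when some such program returns exactly the cautious answer, for a class of systems of unbounded depth called *key networks*.

In a key network the rules are conjunctive, nonrecursive and self-join-free, without constants or repeated arguments, and the query is Boolean and connected. The constraints are primary keys on imported relations. Each keyed relation is filtered by a stored table before and after its key is enforced, and its key has one attribute if it feeds another keyed relation.

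Three results are proved:

(i) a key network has an exact order-free well-founded rewriting if and only if it is *tame*, a syntactic condition decidable in polynomial time;

(ii) for *irredundant* key networks, in which relayed relations do not share non-key arguments with unrelated keyed relations, cautious reasoning is in P for tame networks and coNP-complete for all others;

(iii) one tame network is P-complete, and one network that is not tame is solved in polynomial time by bipartite matching.

## 1 Introduction

In the framework of Caroprese and Zumpano (2019), a *maximal mapping rule* $H\leftharpoonup B$ offers facts to a peer, which accepts as many as its integrity constraints allow. The accepted facts may be joined with other data and offered to a further peer with different constraints. The possible outcomes are the *maximal weak models*, and an atom is a cautious consequence if it holds in all of them.

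Since reasoning over all these models is intractable, Caroprese and Zumpano base their prototype on the well-founded model of a normal program derived from the system. This raises the question studied here. *For which systems can a normal program, under the well-founded semantics, compute the cautious answers exactly?*

For a single round of imports under primary keys, this is a question about consistent query answering, and it is settled for self-join-free conjunctive queries. Each such query is in logarithmic space or coNP-complete (Koutris and Wijsen 2017; 2019), and a fixpoint computation handles the tractable ones (Figueira et al. 2023).

Those results do not apply when repaired data are repaired again. A fact accepted upstream can then both produce an answer and displace another fact downstream. The following examples show the consequences.

**Example 1.** Peer 2 accepts one status for each supplier. Peer 3 accepts one active supplier for each product and asks whether some product has an approved supplier.

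$$
\begin{array}{ll}
2{:}status(S,T)\leftharpoonup 1{:}report(S,T) & \text{key } S\\
2{:}active(S)\leftarrow 2{:}status(S,T),\ 2{:}ok(S,T)\\
3{:}supplier(P,S)\leftharpoonup 2{:}offer(P,S),\ 2{:}active(S) & \text{key } P\\
3{:}goal\leftarrow 3{:}supplier(P,S),\ 3{:}approved(P,S)
\end{array}
$$

This system has an exact well-founded rewriting. Although its rules are nonrecursive, cautious reasoning is P-complete. □

**Example 2.** Add to Example 1 the rule $3{:}order(C,P)\leftharpoonup 4{:}shopping(C,P)$ with key $C$, and add $3{:}order(C,P),\ 3{:}valid(C,P)$ to the body of the query. Cautious reasoning becomes coNP-complete. □

**Example 3.** Peer 2 places each employee $X$ in one department $Y$. Peer 3 picks a head and a contact for each department.

$$
\begin{array}{ll}
2{:}works(X,Y)\leftharpoonup 1{:}staff(X,Y) & \text{key } X\\
3{:}head(X,Y)\leftharpoonup 2{:}works(X,Y),\ 2{:}senior(X,Y) & \text{key } Y\\
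3{:}contact(X,Y)\leftharpoonup 4{:}list(X,Y) & \text{key } Y\\
3{:}goal\leftarrow 3{:}head(X,Y),\ 3{:}contact(X,Y),\ 3{:}public(X,Y)
\end{array}
$$

Cautious reasoning is in P, but no order-free normal program computes it under the well-founded semantics. □

**Contributions.** All results concern the key networks of Definition 1, and complexity means data complexity. The paper provides:

- A decidable characterization of the key networks with an exact well-founded rewriting (Theorem 2). It needs no complexity-theoretic assumption.
- A dichotomy between P and coNP-completeness for irredundant key networks (Theorem 3). For connected queries without constants or repeated arguments, it extends the Koutris–Wijsen dichotomy from one round of repairs to networks of any depth.
- Proofs of the claims in Examples 1 and 3. The latter shows that tractability and rewritability differ on general key networks.

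**Structure of the paper.** Section 2 gives background, and Section 3 defines key networks and states the main theorems. Section 4 defines tameness. Section 5 constructs the rewriting, and Section 6 proves the lower bounds. Section 7 discusses the examples and the hypotheses, Section 8 reviews related work, and Section 9 concludes.

## 2 Background

### 2.1 Weak Models and Well-Founded Rewritings

A P2P system consists of base facts, standard rules $H\leftarrow B$, mapping rules $H\leftharpoonup B$ and integrity constraints. Only positive rules are needed here, and peer identifiers will be omitted.

A set $M$ of facts is a *weak model* if it satisfies the constraints and is the least model of the following program: the base facts, the standard rules, and the ground mapping rules with head in $M$, read as standard rules. It is *maximal* if its set of imported facts is maximal under inclusion. An atom is *cautiously true* if it belongs to every maximal weak model.

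Fix the rules, the constraints and a propositional atom $goal$. A *well-founded rewriting* is a function-free normal program $P$ such that, for every database $D$ of base facts, $goal$ is true in the well-founded model of $P\cup D$ exactly when it is cautiously true. The program may use $=$ and $\neq$, but no order on the constants.

Such programs express exactly the queries of least fixpoint logic, LFP (Van Gelder 1993; Abiteboul et al. 1995, Section 15.3). LFP is closed under first-order interpretations and inflationary fixpoints, and it cannot compare the sizes of two unstructured sets (Libkin 2004).

### 2.2 Repairs and Attacks

A *path* in a set of atoms is a nonempty sequence of variables in which consecutive variables occur in a common atom. A variable $y$ *separates* $z$ from a set if every path from $z$ to that set contains $y$.

A *flat query* $Q$ is a self-join-free Boolean conjunctive query in which each atom $F$ has a key $key(F)\subseteq vars(F)$. In an instance $J$, a *block* is a maximal set of $F$-facts with the same key value. A *repair* picks one fact from each block. A *match* in a set of facts is a valuation mapping $Q$ into it. The instance is *certain* if every repair has a match.

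Each atom $F$ gives a functional dependency (FD) $key(F)\to vars(F)$. Let $F^+$ be the closure of $key(F)$ under the FDs of the other atoms, and $F^\oplus$ its closure under all the FDs.

The atom $F$ *attacks* a variable if a path avoiding $F^+$ leads to it from $vars(F)$. It attacks an atom $G\neq F$ if it attacks a variable of $G$, in which case $key(G)\not\subseteq F^+$. The attack is *strong* if $key(G)\not\subseteq F^\oplus$. A *strong cycle* is a cycle of attacks at least one of which is strong.

**Theorem 1** [KNOWN RESULTS]. *Let $Q$ be a flat query.*

*(a) If $Q$ has a strong cycle, it has one of length two (Koutris and Wijsen 2017, Lemma 3.6).*

*(b) If $Q$ has no strong cycle, its certain instances are definable in LFP (Figueira et al. 2023, Sections 3, 4 and 5.3).*

The next lemma restates arguments of Koutris and Wijsen (2017) in the form needed below.

**Lemma 1.**

*(a) If $F$ attacks $G$ and $G$ attacks a variable of $F^+$, then $G$ attacks $F$.*

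*(b) Let the repairs $\rho,\rho'$ differ only in one $F$-block, and let $\theta,\mu$ be matches in $\rho,\rho'$ that use this block. Then $\theta$ and $\mu$ agree on $F^+$. The valuation equal to $\theta$ on the variables attacked by $F$, and to $\mu$ elsewhere, is a match in $\rho$.*

*(c) Let $S$ be a set of atoms, and let no atom outside $S$ attack a variable of $X$. Fix a choice of facts for the $S$-blocks. Some repair extending this choice has only those $X$-tuples of matches that all such repairs have.*

**Proof.** (a) The attacked variable is derived from $key(F)$ without the FDs of $F$ and $G$. If a variable outside $G^+$ is derived by another atom, that atom has a key variable outside $G^+$. Following the derivation backwards extends the attack of $G$ to $key(F)$.

(b) The repairs coincide on all other atoms, which gives agreement on $F^+$. If an atom is $F$ or contains an attacked variable, each of its variables is attacked or in $F^+$. The new valuation equals $\theta$ on these atoms and $\mu$ on the others.

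(c) Take an extension whose set of $X$-tuples is minimal. Suppose it has a tuple that another extension $\sigma$ lacks. While some match has this tuple, switch one of its blocks that disagrees with $\sigma$ to the fact of $\sigma$. By (b) no new $X$-tuple appears. The process ends with the tuple removed, contradicting minimality. □

## 3 Key Networks

**Definition 1** [KEY NETWORK]. A *key network* is a finite set of standard rules, maximal mapping rules and constraints, with a propositional derived predicate $goal$, satisfying the following conditions.

1. The rules are positive and nonrecursive. They contain no constants, built-in atoms or variables repeated within an atom. Every non-base predicate has one rule, and every predicate other than $goal$ occurs exactly once in the bodies. The conjunction $q$ of base atoms obtained by unfolding $goal$ is connected.
2. The constraints are nonempty primary keys on mapping predicates, at most one on each. The keyed predicates are called *nodes*.
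3. The rule defining a node has a base atom containing all head variables, its *guard*. The rule using a node has a base atom containing all its arguments, its *screen*.
4. If another node depends on a node $u$, then the key of $u$ has one attribute. □

Guards and screens represent selections given as stored tables. Examples 1–3 are key networks.

For a node $v$, let $q_v\subseteq q$ be its unfolding and $V_v$ the variables of $q_v$. Let $K_v\subseteq H_v$ be its key variables and head variables. Then $H_v$ consists of the variables of $q_v$ that also occur outside $q_v$. Because of the guard, $q_v$ is connected.

A node $u$ is *below* $v$ if $q_u\subsetneq q_v$, and then we write $K_u=\{k_u\}$. The guard of $u$ lies in $q_v$ only if $u$ is $v$ or below $v$.

**Definition 2** [RUN]. A *run* on a database $D$ is built from the lowest nodes upwards. A *candidate* at $v$ is a valuation $\theta$ of $V_v$ such that $\theta(q_v)\subseteq D$ and every node $u$ below $v$ has selected $\theta(H_u)$. For each key value of a candidate, $v$ selects the head of one candidate with that value.

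A valuation of a set of atoms is *alive* if it maps them into $D$ and its head is selected at every node whose unfolding they contain. The run is *falsifying* if no valuation of $q$ is alive. □

**Proposition 1.** *The atom $goal$ is cautiously true if and only if no run is falsifying. In particular, cautious reasoning is in coNP.*

**Proof.** An offered fact can be added to a weak model, with its derived consequences, whenever its predicate has no key or its key value is unused. So every maximal weak model is described by a run. Conversely, a run describes a weak model. If another weak model imported strictly more, then a lowest mapping predicate on which they differ would have the same offers in both, and the larger model would violate its key. □

Let $A_v$ be the closure of $K_v$ under the FDs $K_u\to H_u$ of the nodes $u$ below $v$, and put $N_v=H_v\setminus A_v$. In a run, candidates at $v$ with the same key value agree on $A_v$.

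If $N_v=\emptyset$, the key of $v$ is never violated. We drop all such keys, which changes no closure, and assume from now on that $N_v\ne\emptyset$.

A network is *irredundant* if two incomparable nodes never share a non-key variable, except when neither has any node above or below it. Examples 1 and 2 are irredundant, as is every network whose nodes form a chain or an antichain.

Tameness is defined in Section 4. The main results are the following.

**Theorem 2** [CHARACTERIZATION]. *A key network has a well-founded rewriting if and only if it is tame. Tameness is decidable in polynomial time.*

**Theorem 3** [DICHOTOMY]. *For an irredundant key network, cautious reasoning is in P if the network is tame and coNP-complete otherwise. The same holds for key networks without exposed nodes (Definition 3).*

## 4 Tame Networks

### 4.1 Open and Exposed Nodes

The first task is to find the lower choices that affect which heads a node can select.

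**Definition 3** [CORE, OPEN NODE, EXPOSED NODE]. The *core* $C_v$ consists of the variables joined to $N_v$ by a path in $q_v$ avoiding $A_v$. The *core atoms* of $v$ are the atoms of $q_v$ that meet $C_v$, and $\partial_v$ is the set of their variables outside $C_v$. Put $T_v=H_v\cup A_v$.

A node $u$ below $v$ is *open for $v$* if $k_u\in C_v$. It is *exposed* if, moreover, some path in $q_v$ from $H_u\setminus\{k_u\}$ to $T_v$ avoids $k_u$. □

The guard is a core atom, so $C_v$ is connected and $K_v\subseteq H_v\cap A_v\subseteq\partial_v\subseteq A_v$. In Example 1, $status$ is open but not exposed. In Example 3, $works$ is exposed.

**Lemma 2.** *Let $u$ be below $v$.*

*(a) If $V_u$ meets $A_v$, a first variable of $V_u$ to enter this closure lies in $H_u$.*

*(b) If $u$ is not open for $v$, then $V_u\cap C_v=\emptyset$.*

*(c) If $u$ is open for $v$ and not exposed, then $V_u\subseteq C_v$, and $k_u$ separates $V_u\setminus\{k_u\}$ from $T_v$ in $q_v$.*

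**Proof.** (a) That variable lies in $K_v$ or is derived by a node with key outside $V_u$. Either way it occurs in a guard outside $q_u$.

(b) A path from $V_u$ to $N_v$ avoiding $A_v$ meets $H_u$. Then $H_u\not\subseteq A_v$, so $k_u\notin A_v$, and the guard of $u$ puts $k_u$ in $C_v$.

(c) Here $H_u\cap A_v=\emptyset$. By (a) and connectivity, $V_u\subseteq C_v$. A path from $V_u$ to $T_v$ meets $H_u$, and hence contains $k_u$. □

For the rest of this section, assume that no node is exposed.

### 4.2 Pendants and Layers

An open node now influences the rest of the network only by making single values available or unavailable.

**Definition 4** [PENDANT]. Let $s$ be open for some node, let $w$ be the lowest such node, and put $y=k_s$. Call a variable of $V_w\setminus\{y\}$ *interior* if $y$ separates it from $T_w$ in $q_w$.

The *pendant* $\Pi$ *defined by* $s$ consists of the atoms of $q_w$ whose variables are interior or equal to $y$. Its *owner* is $w$ and its *root* is $y$.

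A *port* is a pair $(\Pi,r)$ with $r$ a constant. It is *lit* in a run if $\Pi$ has an alive valuation with $y=r$, and *dark* otherwise. □

A pendant is a connected set of core atoms of its owner. Its root occurs outside it, and its interior variables do not. The *nodes of* $\Pi$ are the nodes whose guard lies in $\Pi$. Equivalently, they are the nodes below $w$ whose key occurs in $\Pi$, and all of them are open for $w$.

**Lemma 3.**

*(a) Every node $u$ of $\Pi$ satisfies $q_u\subseteq\Pi$.*

*(b) Two pendants with a common variable and equal or comparable owners are nested. Hence any two pendants are nested or have no common atom.*

**Proof.** A shortest path from $y$ to $T_w$ has no interior variable, so no interior variable separates $y$ from $T_w$.

(a) If $k_u=y$, apply Lemma 2(c). If $k_u$ is interior, that lemma gives $y\notin V_u$, and the claim follows because $q_u$ is connected.

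(b) Let $\Pi'$ have root $y'$ and an owner $w'$ equal to or below $w$. By Lemma 2, its interior avoids $T_w$. If $y=y'$, or if $y$ does not occur in $\Pi'$, it follows that $\Pi'\subseteq\Pi$. Otherwise $y$ is interior to $\Pi'$, so $y'$ separates $y$ from $T_w$. Then $y'$ does not occur in $\Pi$, and $\Pi\subseteq\Pi'$. □

Assume further that the pendants form a chain $\Pi_1\supsetneq\dots\supsetneq\Pi_m$, with $m\ge0$, owners $w_i$ and roots $y_i$. Put $\Pi_0=q$ and $\Pi_{m+1}=\emptyset$.

*Layer $i$* consists of the nodes of $\Pi_i$ that are not nodes of $\Pi_{i+1}$. For $i<m$, call the layer *internal* if it contains $w_{i+1}$, and *external* otherwise.

**Lemma 4.** *Let $v$ belong to layer $i$.*

*(a) If $i\geq1$, then $K_v=\{y_i\}$. No node of a layer is open for another node of that layer.*

*(b) If some node is open for $v$, then all such nodes lie in one pendant $\Pi^v\subseteq\Pi_{i+1}$ made of core atoms of $v$.*

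*(c) No interior variable of $\Pi_{i+1}$ lies in $\partial_v\cup N_v$.*

*(d) If the layer is external, then a node defining $\Pi_{i+1}$ is not open for $v$, and $y_{i+1}\notin C_v\setminus N_v$.*

**Proof.** (a) Every open node lies in $\Pi_1$, which settles layer 0. For $i\ge1$, the node $v$ defines some $\Pi_j$ with $j\le i$. Its key $y_j$ occurs both inside and outside $\Pi_i$, so it equals $y_i$. A node is never open for a node with the same key.

(b) A node open for $v$ defines a pendant whose owner is $v$ or is open for $v$. By Lemma 2(c), this pendant consists of core atoms of $v$, and it does not contain the guard of $v$. Take the largest such pendant.

(c) The guard of $v$ lies outside $\Pi_{i+1}$, so $H_v$ has no interior variable. An interior variable in a core atom forces $y_{i+1}\in C_v$. An interior variable in $A_v$ forces $y_{i+1}\in A_v$, since only nodes of $\Pi_{i+1}$ derive interior variables. These cannot both hold.

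(d) Let $s$ define $\Pi_{i+1}$. If $s$ is below $v$, then $w_{i+1}$ is above $v$, as otherwise it would belong to the layer. So $s$ is not open for $v$. If $y_{i+1}\in C_v$, it follows that the guard of $s$ lies outside $q_v$, whence $y_{i+1}\in H_v$. □

By (a), different nodes of a layer have different core atoms. In an internal layer, therefore, only $w_{i+1}$ has open nodes, and $\Pi^{w_{i+1}}=\Pi_{i+1}$.

### 4.3 The Flat Query of a Layer

Let $U=(U_1,\dots,U_m)$ be sets of constants, to be thought of as the lit ports. Let $v$ belong to layer $i$. If $\Pi^v=\Pi_j$ exists, replace its atoms by the condition $y_j\in U_j$. An *option* of $v$ is a tuple on $\partial_v\cup N_v$ that extends to a valuation satisfying, in $D$, the core atoms so modified.

Call the variables of $C_v\setminus N_v$ *hidden*. Partition the original core atoms into *groups*, connected through hidden variables. The *facet* of a group is its set of variables in $\partial_v\cup N_v$. Every facet meets $N_v$, and the facet of the guard contains $H_v$.

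The pendant $\Pi^v$ lies in one group if its root is hidden. Otherwise it is the union of the groups whose facet consists of its root. Thus the set of options is the join of one relation for each facet.

We split the choice of an option into two steps. Let $Z_v$ be the closure of $H_v\cap A_v$ under the FDs $K_u\to H_u$ of the layer's nodes incomparable with $v$. Put
$$N^1_v=N_v\cap Z_v,\qquad N^2_v=N_v\setminus Z_v.$$

**Definition 5** [FLAT QUERY OF A LAYER]. The flat query $Q_i$ and its instance $J_i(U)$ have the following atoms and facts.

- For each node $v$ of the layer, an atom $v^1$ on $\partial_v\cup N_v^1$ with key $\partial_v$. Its facts are the projections of the options.
- If $N^2_v\neq\emptyset$, an atom $v^2$ on the union of the facets meeting $N^2_v$, with non-key variables $N_v^2$. Its facts are the join of the relations of these facets.
- The atoms of $\Pi_i\setminus\Pi_{i+1}$ that are not core atoms of the layer's nodes. All their variables are key variables, and their facts come from $D$.
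- If the layer is external, a unary atom $\Gamma_i(y_{i+1})$ with key $y_{i+1}$ and facts $U_{i+1}$.

In an external layer put $Y_i=\{y_{i+1}\}$. In an internal layer, with $w=w_{i+1}$, let $Y_i$ be the facet of the groups containing $\Pi_{i+1}$. Let $\Gamma_i=w^2$ if $Y_i$ meets $N^2_w$, and $\Gamma_i=w^1$ otherwise. □

The join of $v^1$ and $v^2$ is the set of options, and both keys contain $H_v\cap A_v$.

**Lemma 5** [FLATTENING]. *Fix a run of the nodes of $\Pi_{i+1}$, and let $L_j$, for $j>i$, be the values of the lit ports of $\Pi_j$. For every extension of the run to layer $i$, some repair of $J_i(L)$ has as its matches exactly the restrictions of the alive valuations of $\Pi_i$. Conversely, every repair is related in this way to some extension.*

**Proof.** The candidates at $v$ with a given key value share one tuple $a$ on $\partial_v$. Their heads are exactly the heads of the options extending $a$. Indeed, the values on $C_v$ may be replaced by those of any witness for such an option, by Lemmas 2(b) and 4(b).

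Say that a run and a repair *correspond* if, for each such $v$ and $a$, the run selects the head of the option that the repair picks for $a$. A repair determines a corresponding run, from the lowest nodes upwards. A run has a corresponding repair, because different key values use different blocks.

For a corresponding pair, alive valuations clearly restrict to matches. Conversely, extend a match by witnesses for its options, alive on the pendants $\Pi^v$. In an external layer, use an alive valuation of $\Pi_{i+1}$ on the interior of that pendant, as Lemma 4(c,d) permits. By induction upwards, the result is a candidate at every node of the layer and its head is selected. □

The split into $v^1$ and $v^2$ is made to obtain part (b) of the next lemma, which the lower bounds need.

**Lemma 6.** *Let $v$ belong to layer $i$, and consider the FDs of $Q_i$.*

*(a) Those from nodes below $v$ derive $\partial_v$ from $K_v$. Those from nodes incomparable with $v$ derive $N^1_v$ from $H_v\cap A_v$. Hence only atoms of the form $v^2$ attack anything, and $Q_i$ has no strong cycle for $i\ge1$.*

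*(b) Let $W$ be $F^+$ or $F^\oplus$ for an atom $F$. If $\partial_v\not\subseteq W$ and $N_v\not\subseteq W$, then some facet of $v$ meets both $\partial_v\setminus W$ and $N_v\setminus W$.*

**Proof.** (a) By induction upwards, $K_u\to H_u$ follows from the flat FDs of $u$ and the layer's nodes below it. Nodes of deeper layers derive only interior variables of $\Pi_{i+1}$, which are irrelevant by Lemma 4(c). This gives both derivations, and so $vars(v^1)\subseteq(v^1)^+$. For $i\geq1$, every attacking atom has $y_i$ in its key, and $y_i$ determines the variables of all such atoms.

(b) If $H_v\cap A_v\not\subseteq W$, use the facet of the guard.

Otherwise $K_v\subseteq W$ but $\partial_v\not\subseteq W$. So $W=F^+$, where $F$ comes from a node below $v$ and $key(F)\subseteq A_v$. By (a), $N^1_v\subseteq W$. Hence $N_v^2\not\subseteq W$, and the key of $v^2$ has a variable $t\in\partial_v\setminus W$. The variable $t$ lies in a facet meeting $N_v^2$, so it suffices to show that $W\cap N^2_v=\emptyset$.

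The FD of $v^2$ is not used in computing $W$. We therefore need only a set that contains $A_v$, avoids $N_v^2$ and is closed under all other FDs.

Start with $E=A_v\cup Z_v$. It is closed under the FDs of $v^1$ and of nodes incomparable with $v$. It is also closed under those of nodes below $v$, because $Z_v\cap V_v\subseteq H_v$ and their keys avoid $N_v$.

If no node $w$ of the layer above $v$ has $H_w\cap A_w\subseteq E$, we are done. Otherwise take the lowest such $w$, and add to $E$ all variables outside $V_w\setminus C_w$. The layer's nodes below $w$ have all their variables in $V_w\setminus C_w$, so their FDs are unaffected. The heads of the remaining nodes meet $V_w$ only in $H_w$, which is now contained in $E$. □

**Definition 6** [TAME NETWORK]. A key network is *tame* if:

- (T1) no node is exposed;
- (T2) the pendants form a chain;
- (T3) $Q_0$ has no strong cycle;
- (T4) for each $i<m$, every atom $F$ of $Q_i$ that attacks $\Gamma_i$ satisfies $Y_i\subseteq F^+$. □

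These conditions involve only FD closures and reachability in objects of polynomial size, so they can be tested in polynomial time.

**Example 4.** In Example 1 the only pendant is $\{report(S,T),ok(S,T)\}$. Here $\Gamma_0=supplier^2$ and $Y_0=\{S\}$. No other atom attacks anything, so the network is tame. In Example 2, $order^2$ attacks $\Gamma_0$ and $(order^2)^+=\{C\}$, so (T4) fails. □

## 5 Rewriting Tame Networks

The rewriting starts with all ports lit and removes those that must be dark in every falsifying run. Certainty is not monotone in the set of lit ports. The main difficulty is thus to identify, from one certain instance, ports that no smaller non-certain instance can use.

**Lemma 7.** *Let $Q$ be a flat query without strong cycles, $\Gamma$ an atom, and $Y\subseteq vars(\Gamma)$. Suppose that $Y\subseteq F^+$ whenever $F$ attacks $\Gamma$. There is an LFP-definable set $\mathrm{Ref}(J)$ of $Y$-tuples of $\Gamma$-facts with the following properties.*

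*(a) If $J$ is certain, then $\mathrm{Ref}(J)\neq\emptyset$.*

*(b) Declare some $Y$-tuples lit, and let $J'\subseteq J$ be not certain. Suppose that the $\Gamma$-facts of $J'$ are those of $J$ with a lit tuple, and that every match in $J$ with a lit tuple lies in $J'$. Then $\mathrm{Ref}(J)$ contains no lit tuple.*

**Proof.** Call a fact or valuation lit or dark according to its $Y$-tuple. In the situation of (b), extend a repair of $J'$ without matches to a repair $\rho$ of $J$. Then $\rho$ has no lit match, and it picks a lit fact from every $\Gamma$-block that has one.

*Case 1: $Y\subseteq\Gamma^+$.* No atom attacks a variable of $Y$. Let $\mathrm{Ref}(J)$ consist of the tuples $b$ such that every repair has a match extending $b$. Lemma 1(c) gives (a), and $\rho$ gives (b). For definability, apply Theorem 1(b) after adding an all-key atom on $Y$ whose only fact is $b$.

*Case 2: $Y\not\subseteq\Gamma^+$.* Let $S$ consist of $\Gamma$ and the atoms from which a sequence of attacks leads to $\Gamma$. Put $X=vars(S)$. Atoms outside $S$ attack no variable of $X$.

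*Step 1: every key in $S$ determines $X$.* If $F$ attacks $\Gamma$, then $\Gamma$ attacks a variable of $Y\subseteq F^+$. So $\Gamma$ attacks $F$ by Lemma 1(a). If a shortest sequence of attacks to $\Gamma$ begins $G,F,E$, then $G$ does not attack $E$. The path by which $F$ attacks $E$ must therefore meet $G^+$, so $F$ attacks $G$. Thus $S$ is strongly connected, and no attack within it is strong.

*Step 2: definition of $\mathrm{Ref}(J)$.* A *choice* picks one fact from each $S$-block. Let $\Omega$ consist of the valuations $\alpha$ of $X$ such that $\alpha(S)\subseteq J$ and every repair containing $\alpha(S)$ has a match extending $\alpha$.

A subset of $\Omega$ is *unavoidable* if every choice contains $\alpha(S)$ for one of its members $\alpha$. By Lemma 1(c), $J$ is certain exactly when $\Omega$ is unavoidable.

Link two members of $\Omega$ if they use a common block. Let $\mathrm{Ref}(J)$ consist of the $Y$-tuples of the members of unavoidable connected components. Different components use different blocks, so (a) holds.

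Membership in $\Omega$ is a certainty test with each relation of $S$ reduced to one fact. Unavoidability of a component is a certainty test with all $S$-blocks that it does not use deleted. So $\mathrm{Ref}(J)$ is definable in LFP.

*Step 3: proper subsets of a component are avoidable.* By Step 1, two distinct linked members cannot lie in one choice. Suppose that $\mathcal B$ is a minimal unavoidable proper subset of a component. Take $\alpha\notin\mathcal B$ linked to a member of $\mathcal B$.

By minimality, some choice avoids the members of $\mathcal B$ not linked to $\alpha$. Overwrite it with $\alpha(S)$. It still avoids those members, and now avoids the linked ones too, a contradiction.

*Step 4: proof of (b).* Suppose that an unavoidable component $\mathcal C$ has a lit member. By Step 3, some choice $\sigma$ avoids all its dark members. Starting from $\rho$, we maintain two invariants:

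- every member of $\mathcal C$ in the current repair is dark;
- the repair picks a lit fact from every $\Gamma$-block that has one.

While the repair contains some $\alpha\in\mathcal C$, switch a block on which $\alpha$ and $\sigma$ differ to the fact of $\sigma$. Say it is an $F$-block. Let $\alpha'$ be any newly contained member of $\mathcal C$. Extend $\alpha$ and $\alpha'$ to matches $\theta$ and $\mu$ in the old and new repairs.

If $F=\Gamma$, the block has no lit fact, so $\alpha'$ is dark and the second invariant survives. If $F$ attacks $\Gamma$, then $\theta$ and $\mu$ agree on $Y\subseteq F^+$.

In the remaining case, Lemma 1(b) gives a match in the old repair that equals $\mu$ on $vars(\Gamma)$ and $\theta$ on $key(F)$. By Step 1 it equals $\theta$ on $X$. So $\alpha'$ is dark in every case.

Each switch brings the repair closer to $\sigma$. The process therefore ends with a choice avoiding $\mathcal C$, a contradiction. □

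**Proposition 2.** *Every tame key network has a well-founded rewriting.*

**Proof.** For $i\geq1$, let $J_i(U)[r]$ be obtained by deleting the facts that give $y_i$ a value other than $r$. All atoms $v^1,v^2$ of $Q_i$ have $y_i$ in their key. Repairs for different values $r$ can therefore be chosen independently.

The *obligations* of $U$ are the instance $J_0(U)$ and the instances $J_i(U)[r]$ with $i\geq1$ and $r$ a constant of $D$ outside $U_i$.

If $Y_i=\{y_{i+1}\}$, say that a constant $r$ *supports* the tuple $r$. Otherwise $y_{i+1}$ is hidden in a group. Then $r$ supports a $Y_i$-tuple $b$ if $b$ and $y_{i+1}=r$ extend to a valuation mapping the group's atoms outside $\Pi_{i+1}$ into $D$.

Initially, let each $U_i$ contain all constants of $D$. Apply the following rules in parallel until nothing changes.

- (R1) Remove $r$ from $U_i$ if $J_i(U)[r]$ has no match.
- (R2) For each obligation $J$ of a layer $i<m$, remove from $U_{i+1}$ all constants supporting a tuple of $\mathrm{Ref}(J)$.

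Here Lemma 7 is applied with $\Gamma_i$ and $Y_i$. Its hypotheses hold by (T3), (T4) and Lemma 6(a). We claim that a falsifying run exists exactly when no obligation of the final $U$ is certain.

Suppose that a falsifying run exists, and let $L_i$ be the values of its lit ports. We show that $L_i\subseteq U_i$ is invariant. It implies $J_i(L)\subseteq J_i(U)$, so (R1) preserves it by Lemma 5.

For (R2), call a $Y_i$-tuple lit if a member of $L_{i+1}$ supports it. Let $J'$ be the obligation $J$ with $L$ in place of $U$. It is not certain, by Lemma 5, and its $\Gamma_i$-facts are the lit ones of $J$.

A match in $J$ with a lit tuple lies in $J'$. In an internal layer this holds because only the relation of the facet $Y_i$ depends on $U$. In an external layer, an alive valuation of $\Pi_{i+1}$ supplies witnesses for all the pendants $\Pi^v$. Lemma 7(b) now shows that (R2) removes nothing from $L_{i+1}$.

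At the end, no obligation of a layer $i<m$ is certain, since (R2) would otherwise remove a constant by Lemma 7(a). The instances of layer $m$ do not depend on $U$, and the falsifying run shows that its obligations are not certain.

Conversely, suppose that no final obligation is certain. Use Lemma 5 to build a run from layer $m$ to layer 0. For $r\in U_i$, choose a repair with a match, which exists by (R1). For each obligation, choose a repair without a match. Inductively the lit values of $\Pi_i$ are exactly $U_i$, and the resulting run is falsifying.

The removed constants form an inflationary fixpoint of LFP conditions, and the final test is in LFP. So cautious truth is definable in LFP. □

## 6 Query Answers and Complexity

We now show that each violation of tameness encodes the pigeonhole principle. All reductions are to the existence of a falsifying run. A family of valuations *generates* the database of its images of the atoms concerned.

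### 6.1 Exposed Nodes

**Proposition 3.** *Suppose that (T1) fails. Then the existence of a matching saturating one side of a bipartite graph reduces to the existence of a falsifying run. If the network is irredundant, so does SAT.*

**Proof.** Let $u$ be exposed for $v$, and put $y=k_u$.

*First construction.* An input consists of *clauses* $c$, which are sets of *labels* $e$. Each label has a *hole* $h(e)$. A solution is a set of labels, at most one for each hole, that meets every clause. We use two cases:

- (α) the labels are the edges of a bipartite graph between clauses and holes;
- (β) the labels are literals and the holes are propositional variables, provided every node open for $v$ has all its variables in $C_v$.

Let $g_c$ give every variable of $q$ the value $c$. For $e\in c$, let $s_{c,e}$ be the valuation of $q_v$ with value $c$ outside $C_v$, value $h(e)$ at $y$, and value $e$ on $C_v\setminus\{y\}$. Take the database generated by these valuations.

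Given a solution, choose one of its labels $e$ in each clause $c$. The chosen $s_{c,e}$ jointly satisfy the keys of $v$ and the nodes below it, so one run selects them all. The screen of $v$ rejects their heads, and the run is falsifying.

Conversely, take a falsifying run. At every node other than $v$, the guard allows only one head with key value $c$. So $g_c$ is a candidate at $v$, and it would be alive if $v$ selected it. Hence $v$ selects the head of another candidate $\mu$. This candidate equals $c$ on $A_v$ and, by connectivity, has no clause value on $C_v$.

The tuple $\mu(H_u)$ determines a label $e$. Follow a shortest path exposing $u$. Every variable before the last has value $e$. The last either lies in $N_v$ and has value $e$, or lies in $A_v$ and has value $c$. In both cases $e\in c$. Since $u$ selects one tuple for each hole, these labels form a solution.

*Second construction.* It remains to treat irredundant networks in which the proviso of (β) fails. Let $u$ now be a lowest node open for $v$ with $V_u\not\subseteq C_v$, and put $y=k_u$.

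By connectivity, $V_u$ meets $A_v$. Let $z\in H_u\setminus\{y\}$ be a first variable of $V_u$ to enter $A_v$. Nodes between $u$ and $v$ are open, so their FDs are not used in this closure. Irredundancy prevents a node incomparable with $u$ from deriving $z$. Thus $z\in K_v$.

Let $A$ and $B$ be the closures of $K_v$ and $\{y\}$ under the FDs of all nodes other than $u$ and those above it. By irredundancy, $A\cap V_v=A_v$ and $B\cap V_u=A_u$. By the choice of $u$, we have $A_u\subseteq C_v$. Hence $y\in B\setminus A$ and $z\in A\setminus B$.

Take a CNF formula. Let $j$ range over its clauses and variables, and let $\ell$ range over the literals of $j$, where a variable has both its literals. The valuation $\theta_{j,\ell}$ gives each query variable a pair. The first component is $j$ outside $A$, the second is $\ell$ outside $B$, and the components are blank otherwise. Apply it to all of $q$ if $j$ is a clause, and only to $q_v$ otherwise.

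All keys hold on the generated guards, except those of $u$ and the nodes above it. The node $u$ chooses a literal $\ell_j$ for each $j$.

Consider a candidate at $v$ or at a node between $u$ and $v$. Its head contains $z$, so it has the literal of its $u$-tuple. It also has the same $j$, because a path avoiding $A_v$ joins $y$ to that head. By induction, the candidate heads at $v$ are exactly the tuples $\theta_{j,\ell_j}(H_v)$. Two of them share a key value exactly when they have the same literal.

The screen of $v$ rejects the heads whose index $j$ is a variable. If $v$ selects a clause head, the next node above it has a candidate and selects some clause head, since its guard allows no others. Continuing upwards, $goal$ is true.

So a falsifying run exists exactly when the literals can be chosen so that each $\ell_c$ is also the choice of its variable. This is satisfiability. □

### 6.2 Strong Cycles

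Assume (T1) from now on. A *dead end* for a node $v$ at a $\partial_v$-tuple $a$ consists of the images of the core atoms under the valuation equal to $a$ on $\partial_v$ and to one fresh constant on $C_v$. It adds one option, which the screen of $v$ rejects.

Assume also (T2). Let $\Theta$ be a set of valuations of $Q_i$, constant on $y_i$ if $i\geq1$, and let $J(\Theta)$ be the flat instance it generates.

Call $\Theta$ *lossless* if the following holds for each node $v$ of the layer. Whenever a tuple on $\partial_v\cup N_v$ agrees with some member of $\Theta$ on $\partial_v$, and with some member on each facet, it is the restriction of a member.

Extend each $\theta\in\Theta$ to $q$ as follows.

- A hidden variable receives the restriction of $\theta$ to the facet of its group.
- In an external layer, each interior variable of $\Pi_{i+1}$ receives $\theta(y_{i+1})$. This agrees with the first rule where both apply.
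- Variables not in $\Pi_i$ receive one fixed constant.

Let $D(\Theta)$ be the generated database, together with a dead end for each node $v$ of the layer at each $\partial_v$-tuple of values from $\Theta$ that is not the restriction of a member.

**Lemma 8.** *Let $\Theta$ be lossless. On $D(\Theta)$ the nodes of $\Pi_{i+1}$ have a unique run. The resulting instance $J$ of $Q_i$ contains $J(\Theta)$ and adds no fact to its blocks. In a repair of $J$ that picks all dead ends, every match lies in $J(\Theta)$.*

**Proof.** Each extended valuation, and each dead end, is constant on the variables it assigns in $\Pi_{i+1}$. So no key is violated there.

The relation of a facet consists of restrictions of members of $\Theta$ and tuples from dead ends. The two kinds do not join, because every facet meets $N_v$ and the guard contains $N_v$. By losslessness, the options extending a tuple $\theta(\partial_v)$ are restrictions of members. Every fact in a $v^1$- or $v^2$-block of $J(\Theta)$ belongs to such an option.

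At every other $\partial_v$-tuple that has options, the repair picks a dead end, which belongs to no match. □

*Monotone SAT* is satisfiability for CNF formulas in which each clause is entirely positive or entirely negative. It is NP-complete (Garey and Johnson 1979), and we may assume that every variable occurs with both signs. The next proof adapts the reduction of Koutris and Wijsen (2017).

**Proposition 4.** *If (T1) and (T2) hold and (T3) fails, Monotone SAT reduces to the existence of a falsifying run.*

**Proof.** By Theorem 1(a), $Q_0$ has mutually attacking atoms $F,G$ with $key(G)\not\subseteq F^\oplus$. For a clause $c$ and a variable $p$ in it, let $\theta_{c,p}$ give each query variable a triple. Its components are $p$ outside $G^+$, the sign of $c$ outside $F^+$, and $c$ outside $F^\oplus$. They are blank otherwise.

This family $\Theta$ is lossless. Suppose that a tuple $t$ agrees with members on all facets of $v$, with $\theta$ on $\partial_v$, and with $\theta'$ on the facet of the guard. By Lemma 6(b), $\theta$ and $\theta'$ agree in every component that appears on both $\partial_v$ and $N_v$.

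- If neither $F$ nor $G$ is $v^2$, every component appearing on $N_v$ appears on $\partial_v$. So $t$ is a restriction of $\theta$.
- If $G=v^2$, then $K_v\not\subseteq F^\oplus$, so $\theta$ and $\theta'$ have the same clause. Since $\partial_v\subseteq G^+$, the tuple $t$ is a restriction of $\theta'$.
- If $F=v^2$, only $p$ can appear on $\partial_v$, and only $p$ and the sign on $N_v$. If $p$ appears on $N_v$, use $\theta'$. Otherwise use a member with the variable of $\theta$ and the sign of $\theta'$.

In $J(\Theta)$, the atom $F$ has one block for each variable, which picks a sign. The atom $G$ has one block for each clause, which picks one of its variables. All other blocks are singletons.

If $c$ picks $p$ and $p$ picks the sign of $c$, then $\theta_{c,p}$ is a match. Conversely, in any match the $F$-fact and the $G$-fact have the same sign and the same variable, as one sees along the two attack paths.

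Read the choice at $p$ as its false literal. A repair without matches then exists exactly when the formula is satisfiable. Lemmas 8 and 5 transfer this to $D(\Theta)$. □

### 6.3 Incompatible Ports

**Definition 7** [SWITCH]. A *switch* is a database with two ports, of equal or disjoint pendants, such that each port is lit in some falsifying run, but no falsifying run lights both. □

**Lemma 9.** *Assume (T1). If (T2) fails, or if (T2) holds and (T4) fails, there is a switch.*

**Proof.** If (T2) fails, Lemma 3 gives disjoint pendants, defined by nodes $s$ and $s'$. Take the database generated by the constant valuation $0$, and add dead ends for $s$ and $s'$ at the all-zero tuples.

Only $s$ and $s'$ have a choice. Each pendant is lit at $0$ exactly when its defining node avoids the dead end. The atom $goal$ is true exactly when both are lit, so this is a switch.

Now let $F$ attack $\Gamma_i$ with $Y_i\not\subseteq F^+$. Let $\theta_0,\theta_1$ agree exactly on $F^+$. This family is lossless. The condition is immediate for $v$ if $\partial_v$ or $N_v$ lies in $F^+$, and it follows from Lemma 6(b) otherwise.

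In $D(\Theta)$ the values $r_b=\theta_b(y_{i+1})$, for $b=0,1$, are distinct. Let $s$ define $\Pi_{i+1}$, and add dead ends for $s$ at both tuples $\theta_b(\partial_s)$. The ports $(\Pi_{i+1},r_b)$ can now be lit or darkened independently.

If both are lit, every repair of the layer's instance contains $\theta_0$ or $\theta_1$, because only the $F$-block of $J(\Theta)$ has two facts. So $\Pi_i$ has an alive valuation. The guards of the nodes outside $\Pi_i$ allow a single head, so $goal$ is true.

Suppose that only $r_b$ is dark. Then the fact $\theta_b(\Gamma_i)$ is absent. The facts of $F$ are unaffected. In an internal layer this is because $F$ is an atom $v^2$ other than $\Gamma_i$, and in an external layer it follows from Lemma 4(d).

Pick $\theta_b(F)$ and all dead ends of the layer. A match would lie in $J(\Theta)$ and follow $\theta_b$ along the attack path to $\Gamma_i$. So there is no match, and the corresponding run is falsifying. □

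**Proposition 5.** *If (T1) holds and there is a switch, Monotone SAT reduces to the existence of a falsifying run.*

**Proof.** Let $D$ be any database, $\Pi$ a pendant with owner $w$ and root $y$, and $R$ a set of constants of $D$. We first show how to require that some port $(\Pi,r)$ with $r\in R$ be lit.

Add the image of $q$ under a valuation $g$ with one fresh value $c$. For each $r\in R$, add the images of the core atoms of $w$ outside $\Pi$ under a valuation $s_r$. It has value $c$ on $\partial_w$, value $r$ at $y$, and a fresh value $c_r$ on the other core variables.

An added fact contains an old constant only at $y$, in an atom of $q_w\setminus\Pi$. By Lemma 3(b), no such atom belongs to a pendant disjoint from $\Pi$.

We claim that a candidate with an old key value uses only old facts. Its guard fact is old, since nodes below $w$ with key $y$ belong to $\Pi$. There are four cases.

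- At $w$, the candidate is old on all of $T_w$. Every atom of $q_w\setminus\Pi$ is joined to $T_w$ by a path avoiding $y$, so its fact is old. The facts of $\Pi$ are then old by connectivity.
- At a node open for $w$, the same paths pass through its head, and the same argument applies.
- At a node above $w$, the atoms outside $q_w$ are connected through the screen of $w$, so their facts are old. The first case handles $q_w$.
- At any other node, no fact mixes old and fresh constants.

Thus the selections at old key values form exactly the runs of $D$. The old ports of $\Pi$, and of pendants disjoint from it, keep their status.

At key value $c$, the node $w$ can always select the head of $g$. It can select the head of $s_r$ exactly when $(\Pi,r)$ is lit. For necessity, a path in the core from $N_w$ forces $y=r$. For sufficiency, the open nodes outside $\Pi$ have only one head with key $c_r$.

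Selecting $g$ makes $goal$ true, whereas the screen rejects $s_r$. So the falsifying runs of the enlarged database restrict exactly to the falsifying runs of $D$ that light a port from $R$.

Given a monotone formula, take a disjoint copy of the switch for each variable. Apply the construction once for each clause. A positive clause uses the first ports of its variables, and a negative clause uses the second ports.

A satisfying assignment gives a falsifying run. Conversely, given a falsifying run, make a variable true when its first port is lit. This satisfies every clause. □

### 6.4 Proofs of the Main Theorems

**Proof of Theorem 2.** Proposition 2 gives one direction, and decidability was noted after Definition 6.

Suppose that the network is not tame, and consider a set of pigeons and a set of holes. If (T1) fails, apply construction (α) to the complete bipartite graph between them.

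Otherwise, apply Proposition 4, or Lemma 9 and Proposition 5, to the pigeonhole formula. This formula is monotone. It has a positive clause for each pigeon, and a negative clause for each hole and ordered pair of distinct pigeons.

In every case a falsifying run exists exactly when there are at most as many pigeons as holes. Each constant of the database is described by a tag from a fixed finite set and a bounded tuple of pigeons and holes. The facts are specified by first-order conditions on these descriptions.

The database is therefore a first-order interpretation of the two sets. A well-founded rewriting would let LFP compare their sizes, which is impossible. □

**Proof of Theorem 3.** LFP queries are in P, which covers tame networks. For the others, membership in coNP is Proposition 1. Hardness follows from Proposition 3 if (T1) fails, and from Propositions 4 and 5 with Lemma 9 otherwise. □

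## 7 Discussion

### 7.1 Two Tractable Networks

**Proposition 6.** *Cautious reasoning in Example 1 is P-complete.*

**Proof.** The network is tame. For hardness, take a CNF formula with at most one negative literal in each clause and no tautological clause. Satisfiability of such formulas is P-complete. Add $\neg\top$ to every clause with no negative literal.

For each variable $s$, store $report(s,0)$, $report(s,1)$ and $ok(s,1)$. For $\top$, store only the last two. Store $offer(c,s)$ when $s$ occurs in clause $c$, and $approved(c,s)$ when it occurs negatively.

The active suppliers form an arbitrary assignment with $\top$ true. Product $c$ can avoid its approved supplier exactly when this assignment satisfies $c$. □

**Proposition 7.** *Example 3 has no well-founded rewriting, but cautious reasoning in it is in P.*

**Proof.** The node $works$ is exposed, which gives the first claim.

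Call $(x,y)$ *good* if it belongs to $staff$, $senior$ and $public$, and is the only $list$-tuple with department $y$. Call an employee in $staff$ *needy* if all of that employee's $staff$-tuples are good.

Join a needy $x$ to $x'\neq x$ if, for some $y$, the pair $(x,y)$ is good and $(x',y)$ belongs to $staff$ and $senior$. Then $(x',y)$ is not good, so the graph is bipartite.

In a falsifying run, each needy $x$ picks a good pair $(x,y)$, and $head$ selects some other pair $(x',y)$. Here $x'$ determines $y$, which determines $x$. So the needy employees can be matched.

Conversely, given such a matching, let matched employees pick their witnessing pairs, and let all others pick pairs that are not good. Then $head$ can select only pairs that are not good. Each of them is absent from $public$ or can be avoided by $contact$. □

### 7.2 Three-Valued Answers, Order and Selection Tables

The atom $goal$ holds in some maximal weak model exactly when $q$ holds in $D$, because a single valuation violates no key. For a tame network, one can therefore make all three truth values exact. If $cert$ is the output of the rewriting, use the rules
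$$goal\leftarrow q,\ cert\qquad goal\leftarrow q,\ undef\qquad undef\leftarrow not\ undef.$$
Then $goal$ is true, undefined or false according as it holds in all, only some, or none of the maximal weak models.

With an order on the constants, LFP captures P, so Example 3 would have a rewriting. By Theorem 3, an order gives no further rewritable irredundant networks unless P = NP.

A system satisfying Definition 1 except for condition 3 becomes a key network when guards and screens are added. Filling these tables with all tuples restores the original behavior, so rewritings carry over to the original system. The lower bounds use the tables and are not claimed without them.

## 8 Related Works

**P2P data management.** The max weak model semantics originates in Caroprese et al. (2006). Caroprese and Zumpano (2019) give worst-case complexity results for the whole framework and describe a particular well-founded program. Theorem 2 instead classifies individual systems and quantifies over all normal programs. Other treatments of inconsistent peers use epistemic logic (Calvanese et al. 2008) or trust relationships (Bertossi and Bravo 2017). Exchange-repairs (ten Cate et al. 2016) repair the source of a mapping, whereas here each importing peer performs its own repair.

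**Consistent query answering.** The subject was introduced by Arenas et al. (1999). The closest results are the classifications of Koutris and Suciu (2014) and Koutris and Wijsen (2017; 2019), and the fixpoint algorithm of Figueira et al. (2023). This paper uses their attack graph, their exchange arguments and that algorithm. Later classifications concern foreign keys (Hannula and Wijsen 2022) and combined complexity (Hannula 2026). All of these repair one database once.

For a single repair, P-complete and matching-hard queries are known in the presence of self-joins (Koutris et al. 2021; Figueira et al. 2023). Propositions 6 and 7 obtain both behaviors from nesting, without self-joins. The conflict property in Step 3 of Lemma 7 is the one defining extremal instances of the Lovász local lemma (see Guo et al. 2019).

**Choice operators.** A keyed mapping rule behaves like the choice construct of Saccà and Zaniolo (1990) and the repair-key operator of world-set algebra (Koch 2009). The present theorems thus also classify the corresponding nested choice queries.

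## 9 Concluding Remarks and Directions for Further Research

For key networks, a polynomial-time test decides whether the well-founded semantics can compute cautious answers exactly. For irredundant key networks, failure of this test implies coNP-completeness.

The boundary between P and coNP-completeness remains open for networks that have an exposed node and are not irredundant. All of them are at least as hard as bipartite matching, and Example 3 shows that some are tractable. Other directions are composite keys on relayed relations, systems without selection tables, several rules for one predicate, and a distributed evaluation of the rewriting in Section 5.

## References

Abiteboul, S., Hull, R., and Vianu, V. 1995. *Foundations of Databases*. Addison-Wesley.

Arenas, M., Bertossi, L., and Chomicki, J. 1999. Consistent query answers in inconsistent databases. In *PODS*.

Bertossi, L. and Bravo, L. 2017. Consistency and trust in peer data exchange systems. *Theory and Practice of Logic Programming* 17.

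Calvanese, D., De Giacomo, G., Lembo, D., Lenzerini, M., and Rosati, R. 2008. Inconsistency tolerance in P2P data integration: An epistemic logic approach. *Information Systems* 33, 360–384.

Caroprese, L., Greco, S., and Zumpano, E. 2006. A logic programming approach to querying and integrating P2P deductive databases. In *FLAIRS*.

Caroprese, L. and Zumpano, E. 2019. A logic framework for P2P deductive databases. arXiv:1905.01545.

Figueira, D., Padmanabha, A., Segoufin, L., and Sirangelo, C. 2023. A simple algorithm for consistent query answering under primary keys. In *ICDT*. Section numbers refer to the full version, arXiv:2301.08482.

Garey, M. R. and Johnson, D. S. 1979. *Computers and Intractability*. Freeman.

Guo, H., Jerrum, M., and Liu, J. 2019. Uniform sampling through the Lovász local lemma. *Journal of the ACM* 66.

Hannula, M. 2026. Getting to the root: A combined complexity perspective on consistent query answering. arXiv:2608.03477.

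Hannula, M. and Wijsen, J. 2022. A dichotomy in consistent query answering for primary keys and unary foreign keys. arXiv:2203.13475.

Koch, C. 2009. A compositional query algebra for second-order logic and uncertain databases. In *ICDT*.

Koutris, P., Ouyang, X., and Wijsen, J. 2021. Consistent query answering for primary keys on path queries. In *PODS*.

Koutris, P. and Suciu, D. 2014. A dichotomy on the complexity of consistent query answering for atoms with simple keys. In *ICDT*.

Koutris, P. and Wijsen, J. 2017. Consistent query answering for self-join-free conjunctive queries under primary key constraints. *ACM Transactions on Database Systems* 42.

Koutris, P. and Wijsen, J. 2019. Consistent query answering for primary keys in logspace. In *ICDT*. arXiv:1810.03386.

Libkin, L. 2004. *Elements of Finite Model Theory*. Springer.

Saccà, D. and Zaniolo, C. 1990. Stable models and non-determinism in logic programs with negation. In *PODS*.

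ten Cate, B., Halpert, R. L., and Kolaitis, P. G. 2016. Exchange-repairs: Managing inconsistency in data exchange. *Journal on Data Semantics* 5.

Van Gelder, A. 1993. The alternating fixpoint of logic programs with negation. *Journal of Computer and System Sciences* 47.
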